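# The steps of the isotonic estimator in Wicksell's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isotonic estimator of the distribution of the squared sphere radii in Wicksell's problem is a step function. We count its steps on a compact interval in $(0,\infty)$ near which this distribution has a positive, Hölder continuous density. Their number is asymptotic to a constant times $\sqrt n\log n$, and the constant is expressed through the derivative of a Gaussian persistence exponent. After rescaling, consecutive jumps are asymptotically independent and exponentially distributed. The lengths have no common order of magnitude: a randomly chosen step has length $n^{-\gamma}$, with $\gamma$ asymptotically uniform on $[\frac12,1]$.

*AMS subject classifications.* Primary 62G05; secondary 62E20, 60G15.

*Key words and phrases.* Inverse problems, concave majorant, number of jumps, persistence exponent, spacings.

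## 1. Introduction

The problem of Wicksell (1925) is to recover the size distribution of spheres from the circles seen in a plane section. Let $F$ be the distribution function of the squared sphere radii, with $F(0)=0$ and $m_0=\int\sqrt x\,dF(x)<\infty$. The squared circle radii have a distribution function $G$ with density
$$g(z)=\frac1{2m_0}\int_{(z,\infty)}\frac{dF(x)}{\sqrt{x-z}},$$
and $F$ is recovered from
$$V(x)=\int_x^\infty\frac{dG(z)}{\sqrt{z-x}}=\frac{\pi}{2m_0}(1-F(x)).$$
Let $Z_1<\dots<Z_n$ be an ordered sample from $G$, with empirical distribution function $G_n$. Substituting $G_n$ for $G$ gives the naive estimator $V_n$, with primitive
$$U_n(x)=2\int\Big(\sqrt z-\sqrt{(z-x)_+}\Big)\,dG_n(z).$$
The isotonic estimator $\hat V_n$ of Groeneboom and Jongbloed (1995) is the right derivative of the least concave majorant of $U_n$. Both $\hat V_n$ and $\hat F_n=1-\hat V_n/\hat V_n(0)$ are step functions, with the same jump points. How many steps do they have?

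For other isotonic estimators the answer can be read from the local limit process. The Grenander estimator of a smooth, strictly decreasing density is governed, at scale $n^{-1/3}$, by Brownian motion minus a parabola. The concave majorant of that process has finitely many vertices per unit length, and the estimator has of the order of $n^{1/3}$ jumps [Groeneboom (2011)]. In monotone regression the number of steps serves as the number of degrees of freedom [Meyer and Woodroofe (2000)].

In Wicksell's problem this route is closed. The local limit found by Groeneboom and Jongbloed, at scale $\sqrt{(\log n)/n}$, is a random straight line minus a parabola. It is smooth and strictly concave, so the steps have disappeared from it. Later work treats the distance between $U_n$ and its majorant [Wang and Woodroofe (2007)], the bootstrap [Sen and Woodroofe (2012)], and adaptation and efficiency [Gili, Jongbloed and van der Vaart (2023)]. To our knowledge, not even the order of the number of steps has been determined.

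We assume throughout that

**(A)** $0<a<b<\infty$, and on an open interval containing $[a,b]$ the function $F$ has a density $f$ which is strictly positive and Hölder continuous of some positive order.

Under this condition we show that the number $K_n$ of jumps in $[a,b]$ satisfies
$$\frac{K_n}{\sqrt n\log n}\to\frac{\pi\kappa}{4m_0}\int_a^b\frac{f(x)}{\sqrt{g(x)}}\,dx\qquad\text{in }L_1,$$
where $\kappa\in(0,\sqrt2/\pi]$ is a universal constant. This exceeds the count suggested by the local scale by a factor of order $(\log n)^{3/2}$. We also find the joint limit law of the heights and lengths of consecutive steps. The heights are exponential, of order $1/(\sqrt n\log n)$. The lengths are spread evenly, on a logarithmic scale, between $n^{-1}$ and $n^{-1/2}$.

The nearest known picture is that of the convex minorant of a Cauchy process, whose faces are also spread over all logarithmic scales [Bertoin (2000), Pitman and Uribe Bravo (2012)]. Those results rest on independent increments, which $U_n$ does not have, even asymptotically.

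In Section 2 we define $\kappa$ as the derivative of a persistence exponent. Exponents of this kind are studied for stationary Gaussian processes by Feldheim, Feldheim and Mukherjee (2021). Our event is of a different form, so we prove existence directly. The lower bound on the exponent uses Molchan's (2017) device of adding up the changes of slope at the vertices of a majorant.

Section 3 contains the main step. By deforming the spacings to the left of an observation, we show that the size of a jump there is asymptotically memoryless. Since the sum of all jumps is known, this determines their number. The argument needs Gaussian probabilities only on a logarithmic scale, and yet it gives the exact constant. The conclusions are drawn in Section 4.

We do not treat the jumps near zero or near the upper end of the support, and we have no closed form for $\kappa$.

## 2. A Gaussian persistence exponent

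For $t\ne0$ let
$$\phi_t(u)=\frac2t\Big(\sqrt{u_+}-\sqrt{(u-t)_+}\Big).$$
This is the average of $(u-w)^{-1/2}1_{\{u>w\}}$ over $w$ between $0$ and $t$. The chord of $U_n$ between $x$ and $x+t$ has slope $\int\phi_t(z-x)\,dG_n(z)$. The function $\phi_t$ is continuous, vanishes for $u\le\min(t,0)$ and has total variation $4|t|^{-1/2}$. For $u\ge2|t|$,
$$\phi_t(u)=u^{-1/2}+O(|t|u^{-3/2}),\qquad \phi_t'(u)=-\tfrac12u^{-3/2}+O(|t|u^{-5/2}).\tag{1}$$

Let $B$ be a two-sided standard Brownian motion. The Gaussian counterpart of $U_n$ is the continuous process
$$X(t)=t\int\big\{\phi_t(u)-u^{-1/2}1_{\{u>1\}}\big\}\,dB(u),\qquad X(0)=0.$$
Its chords at the origin have slopes $\xi_\pm(y)=X(\pm e^y)/(\pm e^y)$. For an interval $I$, put
$$\Lambda(I)=\inf_{y\in I}\xi_-(y)-\sup_{y\in I}\xi_+(y),\qquad P_\ell(\lambda)=\mathbb P\{\Lambda([0,\ell])\ge\lambda\}.$$
Thus $P_\ell(0)$ is the probability that the origin looks like a vertex of the concave majorant at all scales from $1$ to $e^\ell$.

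The processes
$$W_-(y)=\int_{-e^y}^{-1}|u|^{-1/2}\,dB(u),\qquad W_+(y)=\int_1^{e^y}u^{-1/2}\,dB(u)$$
are independent two-sided standard Brownian motions. The substitution $|u|=e^x$ gives
$$\begin{aligned}\xi_-(y)&=-W_+(y)+\int\psi_1(x-y)\,dW_-(x)+\int\psi_2(x-y)\,dW_+(x),\\ \xi_+(y)&=-W_+(y)+\int\psi_3(x-y)\,dW_+(x),\end{aligned}\tag{2}$$
where
$$\psi_1(x)=2e^{x/2}\sqrt{(1-e^x)_+},\qquad\psi_2(x)=e^{x/2}\phi_{-1}(e^x)-1_{\{x>0\}},\qquad\psi_3(x)=e^{x/2}\phi_1(e^x)-1_{\{x>0\}}.$$
Each $\psi_i$ has finitely many monotone pieces and is $O(e^{-|x|/2})$. Moreover, $\int\psi_1=\pi$. By (2), the joint law of the variables $\Lambda(I)$ and the increments of $W_-$ is invariant under translation in $y$.

**Theorem 1.** (i) *The limit $\theta(\lambda)=-\lim_{\ell\to\infty}\ell^{-1}\log P_\ell(\lambda)$ exists and is finite for every $\lambda\in\mathbb R$. The function $\theta$ is convex, satisfies $\theta(0)\ge1$ and is differentiable at zero, with*
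$$\kappa:=\theta'(0)>0.$$

(ii) *For $\alpha\in(0,1]$, $\varepsilon>0$ and $\delta\ge0$,*
$$\limsup_{\ell\to\infty}\frac1\ell\log\mathbb P\big\{\Lambda([0,\ell])\ge-\delta,\ |W_-(\alpha\ell)-\pi\kappa\alpha\ell|\ge\varepsilon\ell\big\}\le-\theta(0)-\frac{\varepsilon^2}2+\kappa\delta.$$

**Proof.** We use the following lemma, which is proved in the Appendix.

**Lemma 1.** (a) *The function $-\log P_\ell$ is convex, and $-\log P_\ell(\lambda)\le C(\lambda)(\ell+1)$ for all $\ell\ge0$, with finite constants $C(\lambda)$ that tend to zero as $\lambda\to-\infty$.*

(b) *For each $\lambda_0$ there are $C$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$, $|\lambda_1|,|\lambda_2|\le\lambda_0$, and $I_1,I_2$ are intervals of length at most $\ell$ at distance at least $2\sqrt\ell$, then*
$$\mathbb P\{\Lambda(I_1)\ge\lambda_1,\ \Lambda(I_2)\ge\lambda_2\}\le C\,P_{|I_1|}(\lambda_1)P_{|I_2|}(\lambda_2).$$

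Fix $\lambda$ and $\ell\ge\max(\ell_0,100)$, and for $k\ge1$ put $\ell_k=k\ell+10(k-\sqrt k)\sqrt\ell\le2k\ell$. For $k\ge2$,
$$\ell_k-\ell_{\lfloor k/2\rfloor}-\ell_{\lceil k/2\rceil}\ge3\sqrt{k\ell}\ge2\sqrt{\ell_k}.$$
Since $\Lambda(I)$ decreases as $I$ grows, Lemma 1(b) and induction give $P_{\ell_k}(\lambda)\le C^{k-1}P_\ell(\lambda)^k$. As $\ell_{k+1}/\ell_k\to1$, it follows that
$$\liminf_{\ell'\to\infty}\frac{-\log P_{\ell'}(\lambda)}{\ell'}\ge\frac{-\log P_\ell(\lambda)-\log C}{\ell+10\sqrt\ell}.$$
Taking the limsup in $\ell$ shows that $\theta(\lambda)$ exists. By Lemma 1(a), $\theta$ is finite and convex, and the convergence is locally uniform.

Next let $\lambda>0$, and consider chords of $X$ with length in $[1,e^\ell]$. Call an integer $x\in[0,e^\ell]$ *sharp* if the slope of each such chord ending at $x$ exceeds that of each such chord starting at $x$ by at least $\lambda$. The chord between $x$ and $x+t$ has slope
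$$\int\{\phi_t(u-x)-u^{-1/2}1_{\{u>1\}}\}\,dB(u).$$
Hence each $x$ is sharp with probability $P_\ell(\lambda)$, and $X(i+1)-X(i)$ has variance $O(\log(i+2))$ for $i\ge0$. If there are $k$ sharp points, the chords joining consecutive ones show that
$$(k-2)\lambda\le2\max_{0\le i<e^\ell}|X(i+1)-X(i)|.$$
The maximum has expectation $O(\ell)$, so $e^\ell P_\ell(\lambda)\le2+O(\ell/\lambda)$. Thus $\theta(\lambda)\ge1$, and by continuity $\theta(0)\ge1$.

Now let $\kappa$ be any subgradient of $\theta$ at zero. It is positive, because $\theta(\lambda)\to0$ as $\lambda\to-\infty$. We prove (ii) for this $\kappa$. The two signs of the deviation correspond to $t=\pm\varepsilon$. By Markov's inequality and the Cameron–Martin formula, each contributes at most
$$\exp\{-t\pi\kappa\alpha\ell-\varepsilon^2\ell+\tfrac12\varepsilon^2\alpha\ell\}\ \mathbb P\{\Lambda^{(t)}([0,\ell])\ge-\delta\},\tag{3}$$
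where $\Lambda^{(t)}$ is computed after giving $W_-$ the drift $t$ on $[0,\alpha\ell]$.

This drift leaves $\xi_+$ unchanged. It changes $\xi_-$ by $\pi t+o(1)$ on $[\sqrt\ell,\alpha\ell]$ and by $o(1)$ on $[\alpha\ell+2\sqrt\ell,\ell]$, the second interval being omitted if $\alpha=1$. By Lemma 1(b), the probability in (3) is at most
$$\exp\{-\ell[\alpha\theta(-\delta-\pi t)+(1-\alpha)\theta(-\delta)+o(1)]\}\le\exp\{-\ell[\theta(0)-\kappa\delta-t\pi\kappa\alpha+o(1)]\}.$$
This proves (ii).

In particular, conditionally on $\Lambda([0,\ell])\ge0$, we have $W_-(\ell)/\ell\to\pi\kappa$ in probability. The subgradient is therefore unique, and $\theta$ is differentiable at zero. □

## 3. The cost of enlarging a jump

Write $v=-V'=\pi f/(2m_0)$. By (A), $g$ is positive and Hölder continuous of order $\frac12$ near $[a,b]$. Put
$$L=\tfrac12\log n,\qquad\omega=e^{\sqrt L},\qquad r=\lfloor\omega\sqrt n\rfloor,\qquad R=\lfloor n^{3/4}\rfloor.$$
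The number $\omega$ grows faster than any power of $L$ and more slowly than any power of $n$. Let
$$\mathcal I=\{j:\ G(a)\le j/n\le G(b)\},\qquad x_j=G^{-1}(j/n).$$
All estimates below are for large $n$ and are uniform in $j\in\mathcal I$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $CL^Cx$, with $C$ nonrandom.

We represent the sample as $Z_i=G^{-1}(\Gamma_i/\Gamma_{n+1})$, where $\Gamma_i=E_1+\dots+E_i$ and the $E_i$ are independent standard exponential variables. By Bernstein's inequality there is a $C_0$ such that the event
$$\Omega=\Big\{|\Gamma_k-\Gamma_i-(k-i)|\le C_0\big(\sqrt{L(k-i)}+L\big)\text{ for }0\le i<k\le n+1\Big\}$$
has probability $1-O(n^{-5})$. Let $\Omega'$ be the same event with $2C_0$ in place of $C_0$.

For $0<|k|\le r$ define the normalized slopes
$$S_{j,k}=\sqrt{\frac n{g(x_j)}}\ \frac{U_n(Z_{j+k})-U_n(Z_j)}{Z_{j+k}-Z_j}.$$
To keep track of lengths, fix $d\ge1$ and divide $\{1,\dots,r\}$ into the classes
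$$\mathcal K_1=\{k\le\omega e^{L/d}\},\qquad\mathcal K_l=\{\omega e^{(l-1)L/d}<k\le\omega e^{lL/d}\},\quad2\le l\le d.$$
Let $M_j\in\mathbb R^d$ have the coordinates
$$M_{j,l}=L\Big(\min_{k\in\mathcal K_l}S_{j,-k}-\max_{1\le k\le r}S_{j,k}\Big),$$
and put $\Delta_j=\min_lM_{j,l}$. Note that $\Delta_j$ does not depend on $d$.

We compare these slopes with their analogues for the points $\Gamma_i$. Define
$$D_j(u)=\max\{i:\Gamma_{j+i}-\Gamma_j\le u\}-u,\qquad\mu_j=\sqrt n\,g(x_j)^{3/2}/v(x_j),$$
$$\sigma_j(t)=\int_{u\le\Gamma_{j+R}-\Gamma_j}\phi_t(u)\,dD_j(u)-\frac t{2\mu_j}.$$
The spacings to the left of $j$ and their sums are denoted by $e_i=E_{j+1-i}$ and $s_i=e_1+\dots+e_i$. The next two lemmas are proved in the Appendix.

**Lemma 2.** *The following statements hold on $\Omega'$.*

(a) *Uniformly on a neighborhood of $[a,b]$, $\hat V_n-V=\tilde O(n^{-1/2})$. Moreover,*
$$\hat V_n(Z_j-)-\hat V_n(Z_j)=\frac{\sqrt{g(x_j)}}{L\sqrt n}\,\Delta_j^+.$$
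*If $\Delta_j>0$, the preceding jump point is $Z_{j-k}$ for some $k\le r$ minimizing $S_{j,-k}$.*

(b) *There are a constant $c>0$ and a function $c_j$ of $\Gamma_j,\dots,\Gamma_{n+1}$ such that, for $0<|k|\le r$ and $t=\Gamma_{j+k}-\Gamma_j$,*
$$|S_{j,k}-c_j-\sigma_j(t)|\le n^{-c}(1+|\sigma_j(t)|).$$

(c) *For $1\le|t|,|t'|\le2r$, we have $\sigma_j(t)=\tilde O(\omega)$ and*
$$\sigma_j(t)-\sigma_j(t')=\tilde O\big((1+|t-t'|)(|t|^{-1}+n^{-1/2})\big).$$

**Lemma 3.** *Let $T_j(\alpha)=\sum_{\omega<i\le\omega e^{\alpha L}}(1-e_i)/\sqrt i$. For $\alpha\in(0,1]$ and $\varepsilon>0$ there is a $\delta>0$ such that*
$$\mathbb P\{\Delta_j>0,\ |T_j(\alpha)-\pi\kappa\alpha L|>\varepsilon L\}=O(n^{-1/2-\delta}).$$
*Furthermore, $\mathbb P\{\Delta_j>0\}\le n^{-\theta(0)/2+o(1)}$.*

Lemma 3 says that the observations to the left of a jump point are crowded together by a definite amount. This fixes the cost, in likelihood, of crowding them a little more.

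Let $\mathcal F_j$ be the $\sigma$-field generated by $Z_j,\dots,Z_n$. Inequalities between vectors are meant coordinatewise, and $\bar q$ denotes the mean of the coordinates of $q$.

**Theorem 2.** *Assume* (A), *and let $q\in\mathbb R^d$ and $\varepsilon>0$. There is a $\delta>0$ such that, for all large $n$, all $j\in\mathcal I$, all $p\in[0,\infty)^d$ and all $A\in\mathcal F_j$,*
$$\mathbb P(\{M_j>p+q\}\cap A)\ge e^{-\kappa\bar q-\varepsilon}\,\mathbb P(\{M_j>p\}\cap A)-n^{-1/2-\delta}.$$

**Proof.** We construct a map which sends most of the event on the right into the event on the left, and we compute its Jacobian.

Put $q(\alpha)=q_l$ for $(l-1)/d<\alpha\le l/d$. For $0<\eta<1/d$ define the step function
$$q^*(\alpha)=\eta+\max\{q(\alpha),q(\min(\alpha+\eta,1))\},\qquad0<\alpha\le1.$$
Fix $\eta$ so small that $\kappa\int_0^1q^*\le\kappa\bar q+\varepsilon/2$. With a large constant $C_*$, let
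$$h_i=\begin{cases}\dfrac{C_*\sqrt{i+L}}{iL},&1\le i\le\omega,\\[3mm]\dfrac{q^*(L^{-1}\log(i/\omega))}{\pi L\sqrt i},&\omega<i\le r,\end{cases}$$
and $h_i=0$ for $i>r$.

The map $\Phi$ acts on $(E_1,\dots,E_{n+1})$ as follows. It replaces $e_i$ by $(1-h_i)e_i$ for $i\le r$. It multiplies $E_1,\dots,E_{j-r}$ by the common factor $1+\sum h_ie_i/\Gamma_{j-r}$. It leaves the other coordinates alone. Thus $\Gamma_j,\dots,\Gamma_{n+1}$ are unchanged. So are the event $A$, the number $c_j$, the slopes $S_{j,k}$ with $k>0$, and the joint density $e^{-\Gamma_{n+1}}$ of the $E_i$.

We mark quantities computed after applying $\Phi$ by a prime. The effect on the left slopes is given by the following lemma, also proved in the Appendix.

**Lemma 4.** *If $C_*$ is large enough, then for large $n$ we have $\Phi(\Omega)\subset\Omega'$ and, on $\Omega$,*
$$\sigma_j'(-s_k')-\sigma_j(-s_k)\ge(q_l+\eta/2)/L\qquad\text{for all }k\in\mathcal K_l,\ 1\le l\le d.$$

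Suppose that $\Omega$ occurs and $M_j>p$. Fix $l$, and put
$$\lambda=\max_{1\le k\le r}S_{j,k}-c_j+p_l/L.$$
Then $S_{j,r}-c_j\le\lambda<S_{j,-k}-c_j$ for all $k\in\mathcal K_l$. Taking the largest such $k$, we see from Lemma 2(b) and (c) that $\lambda=\tilde O(\omega)$.

The functions $x\mapsto x\pm n^{-c}(1+|x|)$ are increasing. Lemma 2(b) therefore gives $\sigma_j(-s_k)\ge\lambda-o(1/L)$ for all $k\in\mathcal K_l$. Lemma 4 and a second application of Lemma 2(b) then give $S_{j,-k}'-c_j>\lambda+q_l/L$. Hence
$$\Phi(\{M_j>p\}\cap A\cap\Omega)\subset\{M_j>p+q\}\cap A.\tag{4}$$

On the open set where the common factor is positive, $\Phi$ is smooth and injective, with Jacobian
$$\operatorname{Jac}\Phi=\Big(1+\frac{\sum h_ie_i}{\Gamma_{j-r}}\Big)^{j-r-1}\prod_{i\le r}(1-h_i).$$
We have $\sum h_i^2=O(1/L)$. On $\Omega$, we also have $\sum h_ie_i=\tilde O(\sqrt r)$ and $\Gamma_{j-r}=(j-r-1)(1+\tilde O(n^{-1/2}))$. Consequently, on $\Omega$,
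$$\log\operatorname{Jac}\Phi=\sum_{i\le r}h_i(e_i-1)+o(1).$$

We split this sum into three parts. The terms with $i\le L$ contribute at least $-\sum_{i\le L}h_i=-O(L^{-1/2}\log L)$.

For $L<i\le\omega$ the $h_i$ are positive and their squares have sum $O(L^{-3/2})$. Since $\mathbb Ee^{-t(e_i-1)}\le e^{t^2/2}$ for $t\ge0$, these terms contribute at least $-\varepsilon/8$, except with probability $\exp(-cL^{3/2})=O(n^{-5})$.

The remaining terms add up to $-(\pi L)^{-1}\int q^*\,dT_j$, which is a fixed finite linear combination of values of $T_j/L$. By Lemma 3 this is at least $-\kappa\int q^*-\varepsilon/8$ on $\{\Delta_j>0\}$, except on a set of probability $O(n^{-1/2-\delta})$.

So $\operatorname{Jac}\Phi\ge e^{-\kappa\bar q-\varepsilon}$ on $\{\Delta_j>0\}\cap\Omega$, outside a set of probability $O(n^{-1/2-\delta})$ which depends on neither $p$ nor $A$. The theorem follows from (4) and the change of variables formula, after decreasing $\delta$. □

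## 4. Number, heights and lengths of the steps

**Theorem 3.** *Assume* (A). *The number $K_n$ of jumps of $\hat V_n$ in $[a,b]$ satisfies*
$$\frac{K_n}{\sqrt n\log n}\to\frac\kappa2\int_a^b\frac{v(x)}{\sqrt{g(x)}}\,dx\qquad\text{in }L_1.$$

**Proof.** Put $b_n=L\sqrt n$, $\rho_j=\mathbb P\{\Delta_j>0\}$ and $N_n=\sum_{j\in\mathcal I}1\{\Delta_j>0\}$. On $\Omega$ we have $Z_j-x_j=\tilde O(n^{-1/2})$. Hence Lemma 2(a) and the continuity of $g$ give, uniformly on $\Omega$,
$$\sum_{j\in\mathcal I}\Delta_j^+=b_n\Big(\int_a^b\frac v{\sqrt g}+o(1)\Big).\tag{5}$$

For fixed $p\ge0$, apply Theorem 2 to the pairs $(0,p)$ and $(p,-p)$. This gives
$$\sup_{A\in\mathcal F_j}\big|\mathbb P(\{M_j>p\}\cap A)-e^{-\kappa\bar p}\,\mathbb P(\{\Delta_j>0\}\cap A)\big|=o(\rho_j+n^{-1/2}).\tag{6}$$
By (5), $\sum_j\mathbb P\{\Delta_j>1\}=O(b_n)$. So (6) implies $\sum_j\rho_j=O(b_n)$.

Iterating Theorem 2 with $q=(-1,\dots,-1)$ and $\varepsilon=\kappa/2$ also gives
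$$\mathbb P\{\Delta_j>t\}\le Ce^{-\kappa t/2}\rho_j+Cn^{-1/2-\delta}\qquad\text{for all }t\ge0.\tag{7}$$

Relation (6) leads to the following law of large numbers, whose proof is in the Appendix.

**Lemma 5.** *Let $p\in[0,\infty)^d$, and for each $n$ let $\chi_j$ be $\mathcal F_j$-measurable variables with $|\chi_j|\le1$. Then*
$$\mathbb E\Big|\sum_{j\in\mathcal I}\big(1\{M_j>p\}-e^{-\kappa\bar p}1\{\Delta_j>0\}\big)\chi_j\Big|=o(b_n).$$

Now write
$$\frac1{b_n}\Big(\sum_j\Delta_j^+-\frac{N_n}\kappa\Big)=\int_0^\infty\frac1{b_n}\sum_j\big(1\{\Delta_j>t\}-e^{-\kappa t}1\{\Delta_j>0\}\big)\,dt.$$
For each $t$, the integrand tends to zero in $L_1$ by Lemma 5. By (7), its $L_1$-norm is at most $Ce^{-\kappa t/2}+Cn^{-\delta}$. On $\Omega$, Lemma 2(a) gives $\Delta_j^+=\tilde O(1)$, so after restriction to $\Omega$ the term $Cn^{-\delta}$ is needed only for $t=\tilde O(1)$. By dominated convergence and (5), and since $N_n\le n$,
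$$N_n/b_n\to\int_a^bv/\sqrt g\qquad\text{in }L_1.$$

For small $\eta>0$ and large $n$, on $\Omega$, the number $K_n$ lies between the versions of $N_n$ for $[a+\eta,b-\eta]$ and $[a-\eta,b+\eta]$. Also $K_n\le n$. Letting $\eta\downarrow0$ completes the proof. □

**Corollary 1.** *We have $\theta(0)=1$ and $0<\kappa\le\sqrt2/\pi$.*

**Proof.** Take any $F$ satisfying (A). Lemma 3 gives $\mathbb EN_n\le n^{1-\theta(0)/2+o(1)}$, while $\mathbb EN_n$ is of order $b_n$. Hence $\theta(0)\le1$, and so $\theta(0)=1$. By Theorem 1, for each $\varepsilon>0$ and large $\ell$,
$$\mathbb P\{W_-(\ell)\ge(\pi\kappa-\varepsilon)\ell\}\ge\tfrac12P_\ell(0)=e^{-\ell+o(\ell)}.$$
The Gaussian tail bound yields $(\pi\kappa)^2/2\le1$. □

Let $\tau_1<\tau_2<\cdots$ be the jump points of $\hat V_n$, and let $\tau_0=0$. We describe the $i$th step by its normalized height and the exponent of its length,
$$J_i=\frac{\kappa\sqrt n\log n}{2\sqrt{g(\tau_i)}}\big(\hat V_n(\tau_i-)-\hat V_n(\tau_i)\big),\qquad\gamma_i=-\frac{\log(\tau_i-\tau_{i-1})}{\log n}.$$

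**Theorem 4.** *Assume* (A), *and fix $\nu\ge1$. The empirical distribution of the vectors*
$$(\tau_i,\ J_i,\gamma_i,\ \dots,\ J_{i+\nu-1},\gamma_{i+\nu-1}),\qquad\tau_i\in[a,b],$$
*converges weakly, in probability, to the law of $2\nu+1$ independent variables. In the limit, the location has density proportional to $f/\sqrt g$ on $[a,b]$, each $J$ is standard exponential, and each $\gamma$ is uniform on $[\frac12,1]$.*

**Proof.** Theorem 3 applies to all intervals in a neighborhood of $[a,b]$. So the vectors are well defined with probability tending to one, and the largest distance between consecutive jump points near $[a,b]$ tends to zero in probability. The theorem also gives the assertion for $\nu=0$, that is, for the locations alone. We proceed by induction. We may use the jump points $Z_j$ with $j\in\mathcal I$, since this changes only $o_p(b_n)$ of the vectors.

Let $\Psi$ be a uniformly continuous function, bounded by 1, of $\tau_i$ and the $\nu-1$ pairs with indices $i+1,\dots,i+\nu-1$. Let $\bar\Psi$ be its mean under the asserted limit law.

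If $\tau_i=Z_j$, these pairs are determined by the concave majorant of the restriction of $U_n$ to $[Z_j,\infty)$. Up to an additive constant, that restriction depends only on $Z_j,\dots,Z_n$. Hence there is an $\mathcal F_j$-measurable $\chi_j$, bounded by 1, which equals $\Psi$ whenever $Z_j$ is a jump point and $\Psi$ is defined.

The induction hypothesis, with the index shifted by one, gives $N_n^{-1}\sum_j1\{\Delta_j>0\}\chi_j\to\bar\Psi$ in probability. By Lemma 5,
$$N_n^{-1}\sum_j1\{M_j>p\}\chi_j\to\bar\Psi\prod_{l=1}^de^{-\kappa p_l/d}\qquad\text{in probability, for each }p\ge0.$$
Thus, under the empirical distribution over the jump points, the coordinates of $M_j$ are asymptotically independent exponential variables with rate $\kappa/d$, independent of the arguments of $\Psi$. In this limit, their minimum $\Delta_j$ is exponential with rate $\kappa$. The minimizing index $l$ is unique, uniform on $\{1,\dots,d\}$ and independent of the minimum.

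By Lemma 2(a), on $\Omega$ we have $J_i=\kappa\Delta_j(1+o(1))$. When $l$ is unique, we also have $\tau_{i-1}=Z_{j-k}$ with $k\in\mathcal K_l$. If $l\ge2$, then $Z_j-Z_{j-k}$ is of exact order $k/n$, and so
$$1-\frac l{2d}-o(1)\le\gamma_i\le1-\frac{l-1}{2d}+o(1).$$
The case $l=1$ has limiting frequency $1/d$. Letting $d\to\infty$ completes the induction. □

Theorems 3 and 4 together give the following count.

**Corollary 2.** *Assume* (A), *and let $\frac12\le\gamma'<\gamma''\le1$. The number of steps ending in $[a,b]$ with length between $n^{-\gamma''}$ and $n^{-\gamma'}$ is*
$$(1+o_p(1))\,\kappa(\gamma''-\gamma')\sqrt n\log n\int_a^b\frac{v(x)}{\sqrt{g(x)}}\,dx.$$

For $0<\varepsilon<\frac12$, the steps shorter than $n^{-1/2-\varepsilon}$ thus make up a limiting fraction $1-2\varepsilon$ of the steps ending in $[a,b]$. Their total length is only $O_p(n^{-\varepsilon}\log n)$.

As an example, let $F$ be standard exponential, the case pictured by Groeneboom and Jongbloed (1995). Then $g=f$ and $v=\sqrt\pi f$, so that
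$$K_n=(1+o_p(1))\,\kappa\sqrt\pi\,(e^{-a/2}-e^{-b/2})\sqrt n\log n.$$

## Appendix

**Proof of Lemma 1.** (a) The variable $\Lambda([0,\ell])$ is a concave function of the path $(\xi_-,\xi_+)$. Gaussian measures are log-concave [Borell (1974)], so $P_\ell$ is log-concave.

The Gaussian correlation inequality [Royen (2014)] states that $\mathbb P(A_1\cap A_2)\ge\mathbb P(A_1)\mathbb P(A_2)$ for closed symmetric convex sets under a centered Gaussian measure. By (2), the pair $\xi_\pm+W_+$ is stationary. Hence the event $A_\beta$ that both $|\xi_-|$ and $|\xi_+|$ are at most $2\beta$ on $[0,\ell]$ satisfies
$$\mathbb P(A_\beta)\ge\mathbb P\Big\{\sup_{[0,\ell]}|W_+|\le\beta\Big\}\ \mathbb P\Big\{\max_\pm\sup_{[0,1]}|\xi_\pm+W_+|\le\beta\Big\}^{\ell+1}.$$
The first factor is at least $e^{-\pi^2\ell/(8\beta^2)}$, and the probability in the second tends to one as $\beta\to\infty$. Since $\Lambda([0,\ell])\ge-4\beta$ on $A_\beta$, this proves the bound for large negative $\lambda$, with $C(\lambda)\to0$.

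For the other $\lambda$, give $W_-$ a drift $t>0$ on $[-1,\ell]$. This raises $\xi_-$ on $[0,\ell]$ by at least $t\int_{-1}^0\psi_1$. By the Cameron–Martin formula and symmetry, the corresponding translate of $A_\beta$ has probability at least $e^{-t^2(\ell+1)/2}\mathbb P(A_\beta)$. It remains to take $t$ large.

(b) Replace each $\psi_i(x)$ in (2) by $\psi_i(x)1_{\{|x|<\sqrt\ell\}}$, and call the resulting variables $\Lambda^0(I)$. Each depends only on the increments of $W_\pm$ within distance $\sqrt\ell$ of $I$. So $\Lambda^0(I_1)$ and $\Lambda^0(I_2)$ are independent.

The discarded kernels have supremum, $L_2$-norm and total variation $O(e^{-\sqrt\ell/2})$. The discarded stationary processes therefore have variance $O(e^{-\sqrt\ell})$, and their increments have variance $O(e^{-\sqrt\ell}|y-y'|)$. Apply Dudley's entropy bound and the Gaussian concentration inequality on unit intervals [Adler and Taylor (2007), Theorems 1.3.3 and 2.1.1]. They show that, for large $\ell$, these processes are bounded by $1/\ell$ on $I_1\cup I_2$, except with probability at most $C\ell\exp(-ce^{\sqrt\ell}/\ell^2)\le e^{-\ell^2}$.

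Passing from $\Lambda$ to $\Lambda^0$ and back, we bound the probability in (b) by
$$\prod_{i=1}^2\big(P_{|I_i|}(\lambda_i-4/\ell)+e^{-\ell^2}\big)+e^{-\ell^2}.$$
By (a), $-\log P_{|I_i|}$ is convex, nonnegative and $O(\ell)$ on bounded sets. It is therefore Lipschitz on bounded sets, with constant $O(\ell)$. The shifts $4/\ell$ thus cost a bounded factor, and the terms $e^{-\ell^2}$ are negligible. □

**Proof of Lemma 2.** Write $\Gamma=\Gamma_{n+1}=n+\tilde O(\sqrt n)$ and $\mathcal D=nG_n-\Gamma G$. On $\Omega'$, a subinterval of $[0,\Gamma]$ of length $x$ contains $x+\tilde O(1+\sqrt x)$ of the points $\Gamma_i$. So, for $x$ in a fixed small neighborhood of $[a,b]$ and all $z\ge0$,
$$\mathcal D(z)-\mathcal D(x)=\tilde O\Big(1+\sqrt{n\min(|z-x|,1)}\Big).\tag{8}$$

(a) Let $|t|\ge1/n$ and $x+t\ge0$. Integrate $\int\phi_t(z-x)\,d\mathcal D(z)$ by parts and use (8). On $|z-x|\le2|t|$ use the total variation of $\phi_t$, and beyond it use (1). The result is $\tilde O(\sqrt n)$. Hence
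$$\frac{U_n(x+t)-U_n(x)}t=\frac1t\int_x^{x+t}V(y)\,dy+\tilde O(n^{-1/2}).\tag{9}$$
Now
$$\hat V_n(x)=\inf_{s\le x}\sup_{t>x}\frac{U_n(t)-U_n(s)}{t-s}.$$
The choices $s=x-1/n$ and $t=x+1/n$, together with (9) and the monotonicity of $V$, give the upper and the lower bound for $\hat V_n-V$.

Since $U_n$ is convex between observations, its concave majorant on $[0,Z_n]$ is that of the points $(Z_i,U_n(Z_i))$, $0\le i\le n$, where $Z_0=0$. The jump at $Z_j$ is thus the positive part of the smallest slope of a chord to the left minus the largest slope of a chord to the right.

By (9), a left chord spanning more than $r$ spacings has slope at least $V(Z_j)+c\omega n^{-1/2}$. The one spanning $\lfloor\sqrt n\rfloor$ spacings has slope $V(Z_j)+\tilde O(n^{-1/2})$. So every minimizing left chord spans at most $r$ spacings. The same argument applies on the right, and (a) follows.

(c) Put $\varrho=\Gamma_{j+R}-\Gamma_j$. For $|w|\le3r$ define
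$$\begin{aligned}Y(w)&=\int_{(w,\varrho]}\frac{dD_j(u)}{\sqrt{u-w}}\\&=\frac{D_j(\varrho)-D_j(w)}{\sqrt{\varrho-w}}+\frac12\int_w^\varrho\frac{D_j(u)-D_j(w)}{(u-w)^{3/2}}\,du.\end{aligned}\tag{10}$$
Then
$$\sigma_j(t)=\frac1t\int_0^t\Big(Y(w)-\frac w{\mu_j}\Big)\,dw.\tag{11}$$
The integration by parts used for (9) shows that the average of $Y$ over any interval of length at least 1 is $\tilde O(1)$. A shorter interval is a difference of two such intervals. So $\int_t^{t'}Y=\tilde O(1+|t-t'|)$ for $|t|,|t'|\le2r$, and (c) follows from (11).

(b) Let $Y^*$ be the last expression in (10) with the increments of $D_j$ replaced by their absolute values. The negative part of $D_j(u)-D_j(w)$ is at most $u-w$, and it is also $\tilde O(1+\sqrt{u-w})$. Therefore
$$|Y|\le Y^*\le Y+\tilde O(1).\tag{12}$$

Let $u(z)=\Gamma G(z)-\Gamma_j$. On $[Z_{j-r},Z_{j+R}]$ we have $\mathcal D(z)-\mathcal D(Z_j)=D_j(u(z))$ and, by the Hölder continuity of $g$,
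$$u'(z)=ng(x_j)(1+O(n^{-1/8})).\tag{13}$$
For $y\in[Z_{j-r},Z_{j+r}]$ and $w=u(y)$, write
$$nV_n(y)=\Gamma V(y)+\int_{(y,Z_{j+R}]}\frac{d\mathcal D(z)}{\sqrt{z-y}}+\int_{(Z_{j+R},\infty)}\frac{d\mathcal D(z)}{\sqrt{z-y}},$$
and divide by $\sqrt{ng(x_j)}$. Let $c_j$ be the sum of the resulting first and third terms at $y=Z_j$. It depends only on $\Gamma_j,\dots,\Gamma_{n+1}$.

By (13) and the Hölder continuity of $v$, the first term differs from its value at $Z_j$ by $-w/\mu_j+O(n^{-c})$, for some $c>0$.

For the third term, the difference of the kernels at $y$ and at $Z_j$ has derivative $O(rn^{-1}(z-Z_j)^{-5/2})$. Integration by parts and (8) show that this term differs from its value at $Z_j$ by $\tilde O(r/R)$.

In the second term, integrate by parts and substitute $u=u(z)$. This gives the last expression in (10), with factors $1+O(n^{-1/8})$ inserted in the boundary term and in the integrand.

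Altogether, for some $c>0$,
$$\sqrt{n/g(x_j)}\,V_n(y)-c_j=Y(w)-w/\mu_j+O(n^{-c})(1+Y^*(w)).$$
Average this over $y$ between $Z_j$ and $Z_{j+k}$. By (13), this is an average over $w$ between $0$ and $t$ with weight $1+O(n^{-1/8})$. By (11) and (12), the average of $Y^*$ is at most $\sigma_j(t)+\tilde O(\omega)$. Also $w/\mu_j=O(\omega)$. Decreasing $c$, we obtain (b). □

**Proof of Lemma 3.** By the theorem of Komlós, Major and Tusnády (1976), there is, on a suitable probability space, a Brownian motion $B_0$ with
$$\mathbb P\Big\{\max_{i\le n+1}|i-\Gamma_i-B_0(i)|>CL\Big\}=O(n^{-5}).$$
Extend it to the whole line, and use $B(u)=B_0(j+u)-B_0(j)$ in the definitions of Section 2. We work on an event of probability $1-O(n^{-5})$ on which this approximation and $\Omega$ hold, and on which
$$|B(u)-B(u')|\le CL\sqrt{1+|u-u'|}\quad(|u|,|u'|\le n),\qquad|B(u)|\le CL\sqrt u\log(2+u)\quad(u\ge1).$$

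On this event, $D_j(u)=B(u)+\tilde O(1+|u|^{1/4})$ for $|u|\le2R$. Let $\omega\le|t|,|t'|\le\sqrt n/\omega$. Integrate by parts, using $\int(1+|u|^{1/4})\,|d\phi_t(u)|=O(|t|^{-1/4})$. We obtain
$$\sigma_j(t)-\sigma_j(t')=X(t)/t-X(t')/t'+\tilde O(\omega^{-1/4}).$$
Here the drift terms contribute $O(1/\omega)$. By (1), the boundary term and the range $u>\Gamma_{j+R}-\Gamma_j$ contribute $\tilde O(r/R)$.

If $\Delta_j>0$, then $S_{j,-k}>S_{j,k'}$ for all $1\le k,k'\le r$. All spacings $E_i$ are $O(L)$. So Lemma 2(b) and (c) give $\sigma_j(t)\ge\sigma_j(t')-o(1)$ for all $t<0<t'$ in the above range. Thus $\Delta_j>0$ implies
$$\Lambda([\sqrt L,L-\sqrt L])\ge-o(1).$$
This interval has length $\ell=L-2\sqrt L$. Theorem 1(i) and the continuity of $\theta$ give the second assertion of the lemma.

For the first, note that $i-s_i=-B(-i)+O(L)$. Partial summation gives
$$T_j(\alpha)=W_-(\sqrt L+\alpha L)-W_-(\sqrt L)+\tilde O(\omega^{-1/2}).$$
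Replacing $\alpha L$ by $\alpha\ell$ changes the right side by a centered normal variable with variance at most $2\sqrt L$. It exceeds $\varepsilon L/4$ in absolute value with probability $O(n^{-5})$. By translation invariance and Theorem 1(ii), the probability in question is therefore at most
$$\exp\{-\ell(1+\varepsilon^2/8-o(1))\}+O(n^{-5}).$$
Since $\ell\sim\frac12\log n$, the assertion follows. □

**Proof of Lemma 4.** We have $|h_i|\le C(Li)^{-1/2}$. Except at a bounded number of indices, we also have $|h_i-h_{i+1}|\le Ci^{-3/2}$.

On $\Omega$, any $k$ consecutive spacings have sum at most $C_1(k+L)$, where $C_1$ depends only on $C_0$. By partial summation, the factors $1-h_i$ change such a sum by $O(L^{-1/2}(\sqrt k+L))$. The common factor is $1+\tilde O(\sqrt r/n)$, and changes it by $o(\sqrt k)$. Hence $\Phi(\Omega)\subset\Omega'$.

*Long chords.* Let $k>\omega$ and $k\in\mathcal K_l$. Put $H(x)=\sum_{i\le x}h_i$. Partial summation gives
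$$s_i-s_i'=H(i)+\tilde O(1),\qquad i\le r.$$
In particular, $s:=s_k'$ and $s_k$ are both $k+\tilde O(\sqrt k)$. By Lemma 2(c),
$$\sigma_j(-s)-\sigma_j(-s_k)=\tilde O\big(k^{-1/2}+\sqrt{r/n}\big)=o(1/L).$$

Let $\mathcal N(x)=\#\{i\ge1:s_i\le x\}$. For $0\le x\le s$ and $i=\mathcal N'(x)$, we have $s_i'=x+O(L)$, and hence $s_i-x=H(i)+\tilde O(1)=\tilde O(\sqrt k)$. Therefore
$$\mathcal N'(x)-\mathcal N(x)=\mathcal N(s_i)-\mathcal N(x)=H(i)+\tilde O(k^{1/4})=H(x)+\tilde O(k^{1/4}),$$
where the last step uses $i-x=\tilde O(\sqrt k)$. It follows that
$$\begin{aligned}\sigma_j'(-s)-\sigma_j(-s)&=\frac2s\int_0^s\sqrt{s-x}\,d(\mathcal N'-\mathcal N)(x)\\&=\frac2s\sum_{i\le s}h_i\sqrt{s-i}+\tilde O(k^{-1/4}).\end{aligned}\tag{14}$$

If $\pi C_*\ge\max_l q_l+\eta$, then $h_i\ge(q_l+\eta)/(\pi L\sqrt i)$ for $ke^{-\eta L}\le i\le k$. For every $i$ we have $h_i\ge-C/(L\sqrt i)$. Since $\int_0^1\sqrt{(1-x)/x}\,dx=\pi/2$, the right side of (14) is at least $(q_l+\eta-o(1))/L$, uniformly in $k$. This proves the assertion for $k>\omega$.

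*Short chords.* Let $k\le\omega$, and put $\varrho=\Gamma_{j+R}-\Gamma_j$. We use the exact formula
$$\sigma_j(-s_k)=Q_k+\sum_{i=1}^R\phi_{-s_k}(\Gamma_{j+i}-\Gamma_j)-\frac2{s_k}\int_0^{s_k}\sqrt{\varrho+x}\,dx+\frac{s_k}{2\mu_j},$$
where
$$Q_k=\frac2{s_k}\sum_{i=0}^{k-1}\sqrt{s_k-s_i}.$$
The map $\Phi$ decreases $s_k$. This increases the second and third terms, taken with their signs. It changes the last term by $O(\omega n^{-1/2})$. It remains to bound $Q_k'-Q_k$ from below.

Put $w_i=e_i/s_k$ for $i\le k$, and $\vartheta=s_k'/s_k=1-\sum w_ih_i$. Since $h_i$ decreases on $i\le\omega$, we have $s_k'-s_i'\ge\vartheta(s_k-s_i)$. Hence
$$Q_k'\ge\vartheta^{-1/2}Q_k\ge\Big(1+\tfrac12\sum w_ih_i\Big)Q_k.$$
Also,
$$Q_k\ge2s_k^{-3/2}\sum_{i=0}^{k-1}(s_k-s_i)=2s_k^{-1/2}\sum iw_i.$$
By the Cauchy–Schwarz inequality,
$$Q_k'-Q_k\ge s_k^{-1/2}\Big(\sum w_i\sqrt{ih_i}\Big)^2=\frac{C_*}{L\sqrt{s_k}}\Big(\sum w_i(i+L)^{1/4}\Big)^2.$$
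Finally, $i+L\ge s_i/C_1$ and
$$\sum w_is_i^{1/4}\ge s_k^{-1}\int_0^{s_k}x^{1/4}\,dx=\tfrac45s_k^{1/4}.$$
Thus $Q_k'-Q_k\ge16C_*/(25\sqrt{C_1}\,L)$, which exceeds $(q_1+\eta)/L$ when $C_*$ is large. □

**Proof of Lemma 5.** For $\eta>0$ let
$$\zeta_j=\big(1\{M_j>p+(\eta,\dots,\eta)\}-e^{-\kappa\bar p}1\{\Delta_j>\eta\}\big)\chi_j.$$
By (6) and $\sum\rho_j=O(b_n)$, the sum in the lemma differs from $\sum\zeta_j$ by at most $(C\eta+o(1))b_n$ in $L_1$. So it suffices to show $\mathbb E|\sum\zeta_j|=o(b_n)$ for fixed $\eta$. Again by (6),
$$\sum_j\mathbb E\big|\mathbb E(\zeta_j\mid\mathcal F_j)\big|=o(b_n).\tag{15}$$

Let $\Xi_k$ be the sum of the $\zeta_j$ over the block $\mathcal I\cap(kr,(k+1)r]$. For nonempty blocks put
$$\Xi_k^0=\Xi_k-\mathbb E(\Xi_k\mid\mathcal F_{(k+1)r}).$$
The $\sigma$-fields $\mathcal F_j$ decrease in $j$. So (15) gives $\sum_k\mathbb E|\Xi_k-\Xi_k^0|=o(b_n)$.

The vector $M_j$ is $\mathcal F_{j-r}$-measurable, so $\Xi_k^0$ is $\mathcal F_{(k-1)r}$-measurable. Hence $\Xi_k^0$ and $\Xi_{k'}^0$ are orthogonal when $|k-k'|\ge2$.

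By Lemma 2(a), on $\Omega$ the function $\hat V_n$ decreases by $\tilde O(r/n)$ over a block. Therefore, on $\Omega$,
$$|\Xi_k|\le\eta^{-1}\sum_{j\text{ in the block}}\Delta_j^+=\tilde O(\omega).$$
Off $\Omega$ we use $|\Xi_k|\le r$. There are $O(n/r)$ blocks, so
$$\mathbb E\Big(\sum_k\Xi_k^0\Big)^2\le3\sum_k\mathbb E\,\Xi_k^2=\tilde O(\omega\sqrt n)=o(b_n^2).\qquad\square$$
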